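# An Elementary Proof of the Approximation Theorems for Mixture-of-Experts on Structured Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and E showed that depth-2 mixture-of-experts networks (MoEs) approximate functions on a manifold at a rate set by its intrinsic dimension. They also showed that depth-$2L$ MoEs with $E$ experts per layer do the same for compositionally sparse functions with $E^L$ pieces. Their proof approximates a smooth partition of unity, and it imports a rate for dense networks that rests on spherical harmonics and discrepancy theory. We prove both theorems without these ingredients. The router is an explicit sum of tent functions and needs no error analysis. The experts come from sampling hat functions, and their analysis uses only Taylor's formula, basic Fourier analysis and Bernstein's inequality. No theorem about neural networks is assumed.

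## 1 Introduction

An MoE layer holds several expert networks and evaluates only those chosen by a gate. It is therefore suited to targets that are simple on each of several regions. The two main results of Wang and E [13, Theorems 4.8 and 5.2] make this precise when the regions are the charts of a manifold, or products of charts.

A proof has two tasks. It must send each input to a chart containing it, and it must approximate the target on that chart. In [13], both tasks are reduced to the theorem of Yang and Zhou [14] on two-layer networks. We show that the first task needs no approximation, and that the second needs only independent random sampling. **Our contributions** are as follows.

- **Shallow MoE networks.** We route with scores that vanish exactly outside their charts (Lemma 4.1). This removes the partition of unity, its approximation, and the margin estimate that protects the gate from the resulting error.
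- **Deep MoE networks.** We obtain the deep theorem by applying the shallow one to each factor in turn. No estimate is repeated.
- **A self-contained rate.** We prove the required rate for two-layer networks in about a page (Theorem 3.1). This is possible because the main theorems allow logarithmic factors and never ask for an exponent above $1/2$.

A reader who takes the two-layer rate as known, as [13] does, needs only Appendices B.1, B.2 and C. Appendix A removes that dependence too. Appendix B.3 serves only to compare our width threshold with that of [13].

## 2 Related Works

**Approximation by MoEs.** The closest work is [13]. From it we keep the alternation of routing and expert layers, and the factorization of each expert through a chart. Kratsios et al. [7] obtain rates by letting the number of experts grow. Zoubeirou a Mayaki [15] treats MoE Transformers on manifolds, assuming that the router can implement a sparse partition of unity. Here the atlas and the number of experts are prescribed, and the router must be constructed.

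**Localized networks.** It is well known that two hidden layers can produce localized bumps [4], including exactly supported ReLU bumps [2, 11]. Wang and E themselves route with one-dimensional hats in their warm-up case of unit intervals [13, Appendix B.2]. Our observation is that exact routing of this kind works for every finite open cover of a compact set.

**Rates for two-layer networks.** Mao and Zhou [10] proved a uniform rate for $\mathcal C^K$ functions on $\mathbb R^n$ with an exponent smaller than $K/n$. Yang and Zhou [14] reached $K/n$ by combining spherical harmonics with a theorem of Siegel [12], whose proof uses geometric discrepancy theory. Mao, Siegel and Xu [9] replaced the spherical harmonics by the Radon transform, but still rely on [12]. Our Plancherel computation is of the same kind as theirs.

Sampling an integral representation goes back to Maurey and Barron [1]. Its combination with Radon and wavelet decompositions appears in Delyon, Juditsky and Benveniste [5] and in Maiorov and Meir [8]. Mixing a sampling density with the uniform one is known as defensive importance sampling [6]. We claim neither the rate nor these devices as new. We arrange them into a short argument in the uniform norm that avoids [12].

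## 3 Preliminaries

**Basic notations.** Write $[E]=\{1,\dots,E\}$, $a\wedge b=\min\{a,b\}$ and $\sigma(t)=\max\{t,0\}$. The closed Euclidean unit ball is $\mathbb B$. As in [13], asymptotic notation hides constants independent of the width $m$, and $\tilde{\mathcal O}$ also hides powers of $\log m$.

### 3.1 MoE networks

An $l$-layer network of width $m$ is a composition of $l$ affine maps, separated by $l-1$ hidden layers of at most $m$ ReLU neurons each.

An MoE layer has $E$ such networks as experts, and a gating matrix $W$. On input $z$ it returns the output of an expert whose index maximizes $(Wz)_i$. Our results hold for any way of breaking ties. The class $\mathcal H^{L,E}_{l,m}$ consists of compositions of $L$ such layers.

A bounded coordinate can be copied through a hidden layer by one neuron, since $z=\sigma(z+\beta)-\beta$ when $|z|\le\beta$.

### 3.2 Classical approximation results

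Let $\Omega\subset\mathbb R^n$ be bounded. For $F:\Omega\to\mathbb R$, let $\mathcal E_{l,m}(F)$ be the infimum of $\|F-g\|_{L_\infty(\Omega)}$ over $l$-layer networks $g$ of width $m$.

As in [14], smoothness on $\Omega$ is defined by restriction: $F\in\mathcal C^K(\Omega)$ if $F$ extends to a $\mathcal C^K$ function on $\mathbb R^n$. The supremum of such integers $K$ is $\kappa(F)$. The $\mathcal C^K$ norm is the largest uniform norm of a partial derivative of order at most $K$.

**Theorem 3.1.** *If $F\in\mathcal C^K(\Omega)$ for an integer $K\ge1$, then*
$$\mathcal E_{2,m}(F)=\tilde{\mathcal O}\big(m^{-(\frac Kn\wedge\frac12)}\big).$$

This is weaker than the result of [14], but it is all that the main theorems need. We prove it in Appendix A.

## 4 Theory for Shallow MoE Networks

### 4.1 Manifolds and charts

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional manifold with an atlas $\{(U_i,\phi_i)\}_{i\in[E]}$, where $\phi_i:U_i\to Q:=[0,1]^d$. The atlas is *regular* if $\kappa(\phi_i)>(D+3)/2$ for all $i$. We use only $\kappa(\phi_i)\ge D/2$.

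For a target $f:\mathcal M\to\mathbb R$, write $f|_{U_i}=F_i\circ\phi_i$. As in [13], $F_i$ is regarded as a function on $Q$. Put $\kappa_i=\kappa(F_i)$. We assume $\kappa_i\ge1$, because the bound below contains $\|F_i\|_{\mathcal C^1(Q)}$. If some $\kappa_i=0$, the asserted rate is $\tilde{\mathcal O}(1)$, which the zero network achieves.

The error of the vector-valued map $\phi_i$ is not specified in [13]. We define $\mathcal E_{2,m}(\phi_i)$ as the infimum of $\sum_{k=1}^d\|\phi_{i,k}-\psi_k\|_{L_\infty(U_i)}$ over two-layer networks $\psi$ of width $m$ with $\psi(U_i)\subset Q$. This range condition is implicit in [13], whose proof evaluates $F_i\circ\psi$. Dropping it changes the infimum by at most a factor of two, by (7) below.

### 4.2 Theoretical results and insights

**Lemma 4.1 (Exact routing).** *Let $U_1,\dots,U_E$ be a relatively open cover of a compact set $\mathcal M\subset\mathbb R^D$. There is a three-layer network that maps each $x\in\mathcal M$ to $(x,s(x))\in\mathbb R^{D+E}$, such that $x\in U_i$ whenever $i$ maximizes $s_i(x)$. Its width $m_0$ depends only on the cover.*

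**Theorem 4.2 (Main result; Theorem 4.8 of [13]).** *Let the atlas be regular and let $m\ge m_0$. For any three-layer networks $G_1,\dots,G_E$ of width $m$, there is $\Psi\in\mathcal H^{2,E}_{3,m}$ with*
$$\|f-\Psi\|_{L_\infty(\mathcal M)}\le\max_{i\in[E]}\|f-G_i\|_{L_\infty(U_i)}.\tag{1}$$
*Moreover,*
$$
\begin{aligned}
\inf_{\Psi\in\mathcal H^{2,E}_{3,m}}\|f-\Psi\|_{L_\infty(\mathcal M)}
&\le\max_i\mathcal E_{3,m}(f|_{U_i})\\
&\le\max_i\mathcal E_{2,m}(F_i)+\max_i\mathcal E_{2,m}(\phi_i)\,\|F_i\|_{\mathcal C^1(Q)}\\
&\le\max_i\tilde{\mathcal O}\big(m^{-(\frac{\kappa_i}{d}\wedge\frac12)}\big).
\end{aligned}\tag{2}
$$

We write an infimum over $\Psi$ because the errors $\mathcal E_{3,m}$ are themselves infima. By (1), any accuracy attained on all the charts is attained by an actual MoE. In particular, the final rate is attained.

**Key insight.** The proof, given in Appendix B, starts from the following observation.

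> *If each score vanishes outside its own chart, and some score is positive at every point, then the largest score always names a correct chart.*

The scores need not be smooth or sum to one. The table shows what each step requires.

| Step | Wang and E [13] | This paper |
|---|---|---|
| Routing scores | Smooth partition of unity | Finite cover by balls |
| Realizing the scores | Approximation to within $1/(4E)$, by [14] | Exact formula |
| Correctness of the gate | Margin estimate | Positivity |
| Rate of the experts | Spherical harmonics and discrepancy theory, through [14] | Plancherel and Bernstein |

**Comparison of the width thresholds.** The condition in [13] is written $m\ge\Omega(E^2)$. It comes from approximating a partition of unity of $\mathcal C^K$ norm $\Lambda$, with $K\ge(D+3)/2$, to accuracy $1/(4E)$ at the rate $\Lambda m^{-1/2}$. Its hidden constant therefore contains $\Lambda^2$ and depends on the cover, just as $m_0$ does. Nothing is lost even if this dependence is tracked.

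**Proposition 4.3.** *Let $K\ge1$, and let $\rho_1,\dots,\rho_E\in\mathcal C^K(\mathbb R^D)$ have norm at most $\Lambda$. Suppose they restrict to a partition of unity on the manifold $\mathcal M$, subordinate to $\{U_i\}$. Then Lemma 4.1 holds with*
$$m_0\le C(E\Lambda)^{d/K},$$
*where $C$ depends only on $\mathcal M\subset\mathbb R^D$ and $K$. In particular, $m_0\le C\Lambda^2E^2$ when $K\ge d/2$.*

## 5 Theory for Multi-layer MoE Networks

### 5.1 Compositionally sparse targets

Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_L$. Each $\mathcal M_l\subset\mathbb R^D$ is a compact smooth $d_l$-dimensional manifold with a regular atlas $\{(U_{l,i},\phi_{l,i})\}_{i\in[E]}$. The targets of [13, Theorem 5.2], where the outer function is taken to be the identity, are
$$f(x)=\big(f_{1,i_1}(x_1),\dots,f_{L,i_L}(x_L)\big)\qquad\text{for }x\in U_{1,i_1}\times\dots\times U_{L,i_L}.$$
For each $l$, the functions $f_{l,i}$ agree on overlaps. Write $f_{l,i}=F_{l,i}\circ\phi_{l,i}$ as in Section 4.1. The error is measured by its largest coordinate.

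### 5.2 Theoretical results and insights

An expert in a deep network must pass along the coordinates it does not process. The construction in [13, Appendix B.1] places these copy channels beside a network of width $m$ and does not count them in the width. We state their cost explicitly.

**Theorem 5.1 (Main result; Theorem 5.2 of [13]).** *Let $m\ge m_0$, where $m_0$ is the largest of the thresholds of the $L$ factors. For any three-layer networks $G_{l,i}$ of width $m$, there is a depth-$2L$ MoE $\Psi$ with $E$ experts per layer such that*
$$\|f-\Psi\|_{L_\infty(\mathcal M)}\le\max_{l,i}\|f_{l,i}-G_{l,i}\|_{L_\infty(U_{l,i})}.$$
*Each expert is a three-layer network of width $m$, together with at most $(L-1)D$ copy channels. Over MoEs of this form,*
$$
\begin{aligned}
\inf_\Psi\|f-\Psi\|_{L_\infty(\mathcal M)}
&\le\max_{l,i}\mathcal E_{3,m}(f_{l,i})\\
&\le\max_{l,i}\mathcal E_{2,m}(F_{l,i})+\max_{l,i}\mathcal E_{2,m}(\phi_{l,i})\,\|F_{l,i}\|_{\mathcal C^1([0,1]^{d_l})}\\
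&\le\max_{l,i}\tilde{\mathcal O}\big(m^{-(\frac{\kappa(F_{l,i})}{d_l}\wedge\frac12)}\big).
\end{aligned}
$$

If the copy channels are counted, then $\Psi\in\mathcal H^{2L,E}_{3,\,m+(L-1)D}$. Replacing $m$ by $m-(L-1)D$ gives the same final rate within $\mathcal H^{2L,E}_{3,m}$, with every neuron counted.

**Key insight.**

> *The $E^L$ pieces are the pieces of $L$ separate functions, so $L$ uses of the shallow theorem cover them all.*

The proof is in Appendix C.

## 6 Conclusion and Future Work

Both main theorems of [13] follow from two uses of compactly supported ReLU functions. In the router, compact support makes the assignment exact. In the experts, narrow support reduces the variance enough for independent sampling to reach the required exponent.

**Two-layer experts.** Our router uses both hidden layers that the main theorems provide. We have not reproved the special cases with two-layer experts [13, Corollary 4.9 and Theorem 5.3].

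**Logarithmic factors.** Our rate carries logarithms, as the main theorems allow. They can be removed by using [14] in place of Theorem 3.1. It would be interesting to remove them by an equally elementary argument.

## References

1. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
2. J. Berner, P. Grohs, F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. arXiv:2205.13531.
3. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. C. K. Chui, X. Li, H. N. Mhaskar. Neural networks for localized approximation. *Math. Comp.* 63, 1994.
5. B. Delyon, A. Juditsky, A. Benveniste. Accuracy analysis for wavelet approximations. *IEEE Trans. Neural Networks* 6, 1995.
6. T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.
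7. A. Kratsios, H. Sáez de Ocáriz Borde, T. Furuya, M. T. Law. Approximation rates and VC-dimension bounds for (P)ReLU MLP mixture of experts. arXiv:2402.03460.
8. V. E. Maiorov, R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.* 13, 2000.
9. T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
10. T. Mao, D.-X. Zhou. Rates of approximation by ReLU shallow neural networks. *J. Complexity* 79, 2023.
11. U. Shaham, A. Cloninger, R. R. Coifman. Provable approximation properties for deep neural networks. *Appl. Comput. Harmon. Anal.* 44, 2018.
12. J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
13. M. Wang, W. E. On the expressive power of mixture-of-experts for structured complex tasks. *NeurIPS*, 2025. arXiv:2505.24205.
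14. Y. Yang, D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.
15. M. Zoubeirou a Mayaki. Generalization and scaling laws for mixture-of-experts Transformers. arXiv:2604.09175.

---

# Appendix

## A Proofs in Section 3

We use Bernstein's inequality [3, Chapter 2] in the following form. If $Y_1,\dots,Y_N$ are independent copies of $Y$, with $|Y|\le1$ and $\mathbb EY^2\le v$, then for $t>0$,
$$\mathbb P\Big(\Big|\frac1N\sum_jY_j-\mathbb EY\Big|>t\Big)\le2\exp\Big(-\frac{Nt^2}{2v+2t}\Big).\tag{3}$$
The Fourier transform is normalized so that $u(x)=\int\hat u(\xi)e^{\mathrm i\xi\cdot x}\,d\xi$.

### A.1 Band-limited functions

**Lemma A.1.** *Let $N\ge3$ be an integer and let $1\le R\le N$. Let $u$ be a real Schwartz function on $\mathbb R^n$ with $\hat u$ supported in $R\mathbb B$. Then some two-layer network $g$ of width $3N$ satisfies*
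$$\|u-g\|_{L_\infty(\mathbb B)}\le C_n\,R^{n/2}\,\|u\|_{L_2}\,\frac{\log N}{\sqrt N}.$$

*Proof.* **An average of hats.** Let
$$h(t)=\sigma(1-|t|)=\sigma(t+1)-2\sigma(t)+\sigma(t-1),\qquad H(s)=\int h(t)\cos(st)\,dt.$$
Since $h$ is an even probability density on $[-1,1]$, we have $H(s)\ge\cos1>\frac12$ for $|s|\le1$. A change of variables gives
$$e^{\mathrm irt}=\frac{R}{H(r/R)}\int_{\mathbb R}e^{\mathrm irb}\,h\big(R(t-b)\big)\,db\qquad(0\le r\le R).$$

Write the Fourier inversion formula in polar coordinates $\xi=r\theta$, and insert this identity with $t=\theta\cdot x$. All integrals converge absolutely, and for $x\in\mathbb B$ only $|b|\le2$ contributes. Let $\mu$ be the uniform probability measure on $\mathbb S^{n-1}\times[-2,2]$. Taking real parts, we obtain
$$u(x)=R\int a\,h_x\,d\mu\qquad(x\in\mathbb B),\tag{4}$$
where
$$h_x(\theta,b)=h\big(R(\theta\cdot x-b)\big),\qquad a(\theta,b)=4|\mathbb S^{n-1}|\,\operatorname{Re}\int_0^R\frac{\hat u(r\theta)\,r^{n-1}}{H(r/R)}\,e^{\mathrm irb}\,dr.$$
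Plancherel's theorem, first in $b$ and then on $\mathbb R^n$, gives
$$\|a\|_{L_2(\mu)}^2\le C_n\int_{\mathbb S^{n-1}}\int_0^R|\hat u(r\theta)|^2r^{2n-2}\,dr\,d\theta\le C_n'R^{n-1}\|u\|_{L_2}^2.$$
It therefore suffices to reach the error $C_n\|a\|_{L_2(\mu)}\sqrt{R/N}\log N$. If $\|a\|_{L_2(\mu)}=0$, take $g=0$. Otherwise, scale $u$ so that $\|a\|_{L_2(\mu)}=1$.

**Sampling.** Define a probability measure $\nu$ and a weight $w$ by
$$d\nu=\frac{1+a^2}{2}\,d\mu,\qquad w=\frac{2a}{1+a^2}\in[-1,1].$$
For each $\theta$, the function $h_x(\theta,\cdot)$ is supported in an interval of length $2/R$. Together with (4), this gives
$$u(x)=R\,\mathbb E_\nu[wh_x],\qquad\mathbb E_\nu[(wh_x)^2]\le2\int h_x^2\,d\mu\le\frac1R.\tag{5}$$
Draw $z_1,\dots,z_N$ independently from $\nu$, and set
$$g(x)=\frac RN\sum_{j=1}^Nw(z_j)\,h_x(z_j).$$
This is a two-layer network of width $3N$.

Let $\lambda\ge1$ and apply (3) with $v=1/R$ and $t=\lambda/\sqrt{NR}$. Since $t\le\lambda/R$, each $x\in\mathbb B$ satisfies
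$$\mathbb P\big(|u(x)-g(x)|>\lambda\sqrt{R/N}\big)\le2e^{-\lambda^2/(2+2\lambda)}\le2e^{-\lambda/4}.$$

**The uniform estimate.** The ball $\mathbb B$ has an $N^{-3}$-net with at most $(3N^3)^n\le N^{4n}$ points. For $\lambda=20n\log N$, the failure probabilities on this net sum to at most $2N^{-n}<1$. Hence some $g$ has error at most $\lambda\sqrt{R/N}$ on the net.

By (5) and the definition of $g$, both $u$ and $g$ are $R^2$-Lipschitz on $\mathbb B$. Passing from the net to $\mathbb B$ adds at most $2R^2N^{-3}\le2\sqrt{R/N}$. ∎

### A.2 Proof of Theorem 3.1

After a dilation and a smooth cutoff, we may assume that $\Omega\subset\mathbb B$ and that $F\in\mathcal C^K(\mathbb R^n)$ has compact support. Constants below may depend on $F$, $K$ and $n$.

Choose a real Schwartz function $\eta$ with $\int\eta=1$, whose Fourier transform is supported in $\mathbb B$ and constant near $0$. All its moments of positive order vanish. Put
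$$P_j(x)=\int F(x-2^{-j}y)\,\eta(y)\,dy.$$
Expand $F(x-2^{-j}y)$ about $x$ to degree $K-1$, with integral remainder. The terms of positive degree integrate to zero, so Minkowski's inequality gives
$$\|F-P_j\|_{L_p(\mathbb R^n)}\le C2^{-jK}\qquad(p=2,\infty).$$
Let $u_0=P_0$ and $u_j=P_j-P_{j-1}$ for $j\ge1$. Each $u_j$ is a Schwartz function with $\hat u_j$ supported in $2^j\mathbb B$, and $\|u_j\|_{L_2}\le C2^{-jK}$.

For large $m$, set $N=\lfloor m/(6\log_2m)\rfloor$ and $J=\lfloor(\log_2N)/n\rfloor$. Apply Lemma A.1 to $u_0,\dots,u_J$ with $R=2^j$, and add the resulting networks. The sum has width $3N(J+1)\le m$. Since $u_0+\dots+u_J=P_J$, its distance from $F$ on $\mathbb B$ is at most
$$C2^{-JK}+C\,\frac{\log N}{\sqrt N}\sum_{j=0}^J2^{j(n/2-K)}\le C'N^{-(\frac Kn\wedge\frac12)}\log^2N=\tilde{\mathcal O}\big(m^{-(\frac Kn\wedge\frac12)}\big).\qquad∎$$

## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

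Each point of $\mathcal M$ is the center of an open $\ell_1$-ball whose intersection with $\mathcal M$ lies in some $U_i$. By compactness, finitely many of these balls cover $\mathcal M$. Let their centers, radii and chart indices be $c_t,r_t,i_t$ for $t\in[T]$. Define
$$s_i(x)=\sum_{t:\,i_t=i}\sigma\big(r_t-\|x-c_t\|_1\big).\tag{6}$$
Every $x\in\mathcal M$ lies in one of the balls, so its largest score is positive. Moreover, $s_i(x)>0$ implies $x\in U_i$.

Since $|z|=\sigma(z)+\sigma(-z)$ and $z=\sigma(z)-\sigma(-z)$, a first hidden layer of $2DT$ neurons provides all the distances $\|x-c_t\|_1$ and $x$ itself. A second hidden layer of $T+D\le2DT$ neurons forms the terms of (6) and copies $x$. Thus $m_0=2DT$ suffices. ∎

### B.2 Proof of Theorem 4.2

**Routing.** Let every expert of Layer 1 be the network of Lemma 4.1. In Layer 2, let the linear gate read $s(x)$, and let expert $i$ return $G_i(x)$. Then $\Psi(x)=G_i(x)$ for an index $i$ with $x\in U_i$. This proves (1). Taking infima over the $G_i$ gives the first inequality of (2).

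**Experts.** Let $g$ and $\psi$ be two-layer networks of width $m$, with $\psi(U_i)\subset Q$. Merging the two adjacent affine maps makes $g\circ\psi$ a three-layer network of width $m$. On $U_i$, the mean value theorem in the convex set $Q$ gives
$$
\begin{aligned}
|f-g\circ\psi|&\le|F_i\circ\phi_i-F_i\circ\psi|+|F_i\circ\psi-g\circ\psi|\\
&\le\|F_i\|_{\mathcal C^1(Q)}\sum_k|\phi_{i,k}-\psi_k|+\|F_i-g\|_{L_\infty(Q)}.
\end{aligned}
$$
Taking infima over $g$ and $\psi$ gives the second inequality.

**The rate.** Theorem 3.1 with $n=d$ and $K=\kappa_i\wedge d$ gives
$$\mathcal E_{2,m}(F_i)=\tilde{\mathcal O}\big(m^{-(\frac{\kappa_i}d\wedge\frac12)}\big).$$
With $n=D$ and $K=\lceil D/2\rceil$, it gives networks $\psi_k$ of width $\lfloor m/d\rfloor$ that approximate $\phi_{i,k}$ on $U_i$ with errors $\varepsilon_k=\tilde{\mathcal O}(m^{-1/2})$. Since $0\le\phi_{i,k}\le1$, rescaling the output yields, on $U_i$,
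$$\tilde\psi_k:=\frac{\psi_k+\varepsilon_k}{1+2\varepsilon_k}\in[0,1],\qquad|\tilde\psi_k-\phi_{i,k}|\le2\varepsilon_k.\tag{7}$$
Hence $\mathcal E_{2,m}(\phi_i)=\tilde{\mathcal O}(m^{-1/2})$, and the third inequality follows. ∎

### B.3 Proof of Proposition 4.3

We bound the number $T$ of balls in Appendix B.1. Constants depend only on $\mathcal M\subset\mathbb R^D$ and $K$.

By compactness, $\mathcal M$ is a graph over each of its tangent spaces on a uniform scale $r_0\le1$. That is, for each $x\in\mathcal M$ there is a map $\gamma_x:r_0\mathbb B\to\mathcal M$, with $\mathbb B\subset\mathbb R^d$, such that:

- $\gamma_x(0)=x$, and the derivatives of $\gamma_x$ up to order $K$ are bounded by $C$;
- $\gamma_x(t\mathbb B)$ contains $\{z\in\mathcal M:\|z-x\|_2\le t\}$ for every $t\le r_0$.

Since $\sum_i\rho_i=1$, we have $E\Lambda\ge1$. Fix $x$ and set
$$r=r_0(E\Lambda)^{-1/K},\qquad p_i(y)=\rho_i(\gamma_x(ry))\quad(y\in\mathbb B).$$
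The derivatives of $p_i$ of order $K$ are at most $C\Lambda r^K\le C/E$. So $p_i$ is within $C/E$, in $\mathcal C^1(\mathbb B)$, of its Taylor polynomial of degree $K-1$. All norms on the space of such polynomials are equivalent, and $p_i\ge0$. Therefore
$$\operatorname{Lip}(p_i)\le C\Big(\int_{\mathbb B}p_i+\frac1E\Big).$$

Summing over $i$ and using $\sum_ip_i=1$ gives $\sum_i\operatorname{Lip}(p_i)\le C_1$, where we may take $C_1\ge1$. As $\sum_ip_i(0)=1$, some $i$ satisfies $\operatorname{Lip}(p_i)<2C_1p_i(0)$. This $p_i$ is positive for $\|y\|_2\le1/(2C_1)$.

It follows that $U_i$ contains every point of $\mathcal M$ within Euclidean distance $\delta=r/(2C_1)$ of $x$, and hence every point of $\mathcal M$ within $\ell_1$-distance $\delta$. All the balls in Appendix B.1 can thus be given radius $\delta$. A compact $d$-dimensional manifold is covered by $C\delta^{-d}$ such balls centered on it, so $m_0=2DT\le C(E\Lambda)^{d/K}$. ∎

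## C Proofs in Section 5

**Proof of Theorem 5.1.** For each $l$, the functions $f_{l,i}$ agree on overlaps, so they define one function $f_l$ on $\mathcal M_l$. Thus $f(x)=(f_1(x_1),\dots,f_L(x_L))$. Let $\Psi_l$ be the depth-2 MoE given by (1) for $f_l$ and $G_{l,1},\dots,G_{l,E}$.

Let Layers $2l-1$ and $2l$ replace $x_l$ by $\Psi_l(x_l)$ and copy all other coordinates, on which their gates have zero weights. There are at most $(L-1)D$ such coordinates. They are bounded on $\mathcal M$, so each takes one neuron per hidden layer.

The resulting network has depth $2L$ and outputs $(\Psi_1(x_1),\dots,\Psi_L(x_L))$. Its error is $\max_l\|f_l-\Psi_l\|_{L_\infty(\mathcal M_l)}$. Taking the maximum over $l$ in (1) and (2) proves the theorem. ∎
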